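\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ce}{\mathcal{C}_{\mathrm{EDGE}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Two-Layer Convolutional Neural Network of\\ Maximal Deformation Sensitivity on Cartoon Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
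\maketitle

\begin{abstract}
Grohs, Wiatowski, and B\"olcskei, 2016, showed that a deformation of size $\varepsilon$ moves the features which a deep convolutional neural network extracts from a cartoon function by $O(\varepsilon^{1/2})$. Their example for the optimality of this rate is a translation, under which features with low-pass outputs move by only $O(\varepsilon)$. We show that translations are the only source of improvement that the network structure provides. Specifically, we construct a single two-layer modulus network, with a prescribed low-pass output filter, whose feature distance between any compactly supported cartoon function with a curved edge and any square-integrable function is equivalent to their distance after alignment by a translation. The constants depend on the cartoon function, but not on the second signal. The rate $\varepsilon^{1/2}$ is hence attained at every such cartoon function, by every deformation field that does not act on the edges as a translation. We also prove that the equivalence fails for all one-layer networks, and that without an edge it fails for all modulus networks of finite depth.
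\end{abstract}

\section{Introduction}

A feature extractor should react little to small deformations of its input and still keep different inputs apart. Mallat \cite{Mallat} proved deformation stability for networks built from wavelet filters and the modulus non-linearity. Wiatowski and B\"olcskei \cite{WB} treated general filters and non-linearities by decoupling: the network is contractive, so it inherits whatever stability the input has. Grohs, Wiatowski, and B\"olcskei \cite{GWB} applied this idea to Donoho's cartoon functions \cite{Donoho}. For a cartoon function $f$ and small deformations $(F_\tau f)(x)=f(x-\tau(x))$, they obtained
\begin{equation}\label{eq:GWB}
|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le \|F_\tau f-f\|_2\le C\|\tau\|_\infty^{1/2}
\end{equation}
for the feature extractor $\Phi_\Omega$ of every weakly admissible network $\Omega$.

Translating an indicator function shows that the second inequality in \eqref{eq:GWB} is sharp \cite{GWB}. On this very example, however, the first inequality is wasteful as soon as the network has low-pass outputs, for the features are then Lipschitz functions of the translation. More generally, decoupling makes no use of the architecture, as pointed out in \cite{BM,GT}. A smooth deformation is locally close to a translation, so one may hope that convolutions, pointwise non-linearities, and low-pass outputs guarantee a better rate, at least for typical images and smooth deformations.

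The closest lower bounds we know of concern worst cases for particular filters. Nicola and Trapasso \cite{NT} showed that wavelet scattering is unstable under deformations that are small only in $C^\alpha$, $\alpha<1$. Getter and Trapasso \cite{GT} found the sharp Sobolev regularity for Lipschitz stability of wave-packet scattering, along with lower bounds on the modulus of stability over balls in $H^s$. Both use sequences of increasingly oscillatory signals, each with its own adapted deformation. They give no lower bound for a given image under a given deformation field.

Lower bounds for all perturbations amount to stable invertibility. In infinite dimensions, recovery from the moduli of frame coefficients is never uniformly stable \cite{CCD,AG}, and it is locally unstable on a dense set \cite{AAFG}. Stability at individual signals is studied in \cite{FG,BDPTR}, where the moduli are observed without subsequent low-pass filtering. Invariants for recovery up to translation include max filters \cite{CIMP} and the bispectrum \cite{Bendory}; see \cite{Little} for stable bispectrum inversion for a class of Lipschitz functions.

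\paragraph*{Contributions}
We determine, at each compactly supported cartoon function $f$ with a curved edge, how much stability the network structure guarantees. Up to a constant, it is
\begin{equation}\label{eq:Delta}
\Delta(f,h):=\inf_{t\in\Rd}\big(|t|+\|f(\cdot-t)-h\|_2\big),\qquad h\in L^2(\Rd).
\end{equation}
That $\Delta$ bounds the feature distance of low-pass networks from above is a simple consequence of \cite{WB}. Our main result is the matching lower bound, for one two-layer modulus network that depends on neither $f$ nor $h$. It yields an exact description of the deformation fields for which the exponent $\frac12$ in \eqref{eq:GWB} is attained. It also shows that low-pass features can determine a cartoon function in a Lipschitz-stable way, up to a small translation, among all of $L^2(\Rd)$ and with no bandwidth restriction. Finally, we prove that neither the second layer nor the edge can be dispensed with.

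\paragraph*{Notation}
Throughout, $d\ge2$. We write $e_\xi(x):=e^{2\pi i\xi\cdot x}$, $\widehat f(\xi):=\int f\overline{e_\xi}$, and $T_tf:=f(\cdot-t)$. For $P>0$, we set $Q_P:=[-P/2,P/2]^d$ and $\cL_P:=P^{-1}\mathbb Z^d$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Convolutional feature extractors with low-pass outputs}

We use the architecture of \cite{WB,GWB} with pointwise non-linearities. The $n$-th layer of a \emph{network} $\Omega$ has countably many atoms $g_\lambda$, $\lambda\in\Lambda_n$, and a $1$-Lipschitz non-linearity $\rho_n:\C\to\C$ with $\rho_n(0)=0$. Outputs are generated by atoms $\chi_n$, $n\ge0$. All atoms lie in $L^1(\Rd)\cap L^2(\Rd)$, and
\begin{equation}\label{eq:Bessel}
\|u*\chi_{n-1}\|_2^2+\sum_{\lambda\in\Lambda_n}\|u*g_\lambda\|_2^2\le\|u\|_2^2,\qquad u\in L^2(\Rd),\ n\ge1.
\end{equation}
Such networks are weakly admissible in the sense of \cite{GWB}. For $\lambda\in\Lambda_n$, let $U[\lambda]u:=\rho_n(u*g_\lambda)$. For a path $q=(\lambda_1,\dots,\lambda_n)$, let $U[q]:=U[\lambda_n]\cdots U[\lambda_1]$, the empty path giving the identity. The feature vector $\Phi_\Omega(f)$ consists of the functions $(U[q]f)*\chi_n$, where $n\ge0$ and $q\in\Lambda_1\times\dots\times\Lambda_n$, and $|||\cdot|||$ is the $\ell^2(L^2)$-norm. Telescoping \eqref{eq:Bessel} gives contractivity \cite{WB}:
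\[
|||\Phi_\Omega(f)-\Phi_\Omega(h)|||\le\|f-h\|_2 .
\]

The network has \emph{depth} $n$ if it ends with the outputs of layer $n$, i.e., $\Lambda_{n+1}=\emptyset$. It is a \emph{modulus network} if $\rho_n=|\cdot|$ in all layers. It is \emph{low-pass} if, summing over its layers,
\[
\theta^2:=\sum_n\sup_{\xi\in\Rd}|\xi|^2|\widehat{\chi_n}(\xi)|^2<\infty.
\]

\begin{remark}
Sub-sampling is modeled in \cite{GWB} by a unitary dilation. It can be moved to the outputs by rescaling the subsequent atoms and non-linearities, which leaves feature distances unchanged. We therefore omit it.
\end{remark}

\section{Cartoon functions with a curved edge}

We consider the compactly supported members of the class in \cite{GWB}.

\begin{definition}
The class $\cC$ consists of the functions $f=f_1+\one_Bf_2$, where $f_1,f_2\in C^1_c(\Rd,\C)$ and $B$ is a compact domain with $C^2$-boundary. We write $f\in\Ce$ if there is a point of $\partial B$ at which both $f_2$ and the Gaussian curvature of $\partial B$ are non-zero.
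\end{definition}

Every compact $C^2$-hypersurface without boundary has a point of non-zero Gaussian curvature, for instance a point farthest from the origin. Hence $f\in\Ce$ whenever $f_2$ has no zeros on $\partial B$. In particular, $\one_B\in\Ce$ for every $B$.

Each $f\in\cC$ is bounded and of bounded variation, so
\begin{equation}\label{eq:BV}
\|T_tf-f\|_1\le C|t|,\qquad \|T_tf-f\|_2^2\le C|t|.
\end{equation}
For $|\xi|\ge N$, the mean of $|e_\xi(t)-1|^2$ over $|t|\le1/N$ is bounded from below by a positive constant. Averaging \eqref{eq:BV} over $t$ therefore gives, for $N\ge1$,
\begin{equation}\label{eq:tail}
\int_{|\xi|\ge N}|\widehat f(\xi)|^2\dd\xi\le \frac CN,\qquad P^{-d}\sum_{\xi\in\cL_P,\,|\xi|\ge N}|\widehat f(\xi)|^2\le \frac CN,
\end{equation}
the latter provided that $f$ is supported in $Q_{P-2}$.

\section{Main results}

We first record the upper bound, which combines contractivity with the translation estimate of \cite{WB}.

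\begin{proposition}\label{prop:upper}
Every low-pass network satisfies, for all $f,h\in L^2(\Rd)$,
\[
|||\Phi_\Omega(f)-\Phi_\Omega(h)|||\le\max\{1,2\pi\theta\|f\|_2\}\,\Delta(f,h).
\]
\end{proposition}
\begin{proof}
The operators $U[q]$ commute with translations, and $\sum_q\|U[q]f\|_2^2\le\|f\|_2^2$ in each layer. By Plancherel's theorem, $|||\Phi_\Omega(f)-\Phi_\Omega(T_tf)|||\le2\pi\theta|t|\|f\|_2$. Now apply contractivity to $T_tf$ and $h$.
\end{proof}

Our main result reverses this inequality.

\begin{theorem}\label{thm:main}
Let $\chi\in C^1_c(\Rd)$ be non-negative with $\int\chi=\frac12$. There is a modulus network $\Omega_*$ of depth two with $\chi_0=\chi_1=\chi_2=\chi$ such that, for every $f\in\Ce$, there exists $c_f>0$ with
\begin{equation}\label{eq:main}
|||\Phi_{\Omega_*}(f)-\Phi_{\Omega_*}(h)|||\ge c_f\,\Delta(f,h),\qquad\text{for all }h\in L^2(\Rd).
\end{equation}
\end{theorem}
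\begin{proof}
See Appendices \ref{app:main} and \ref{app:seq}.
\end{proof}

The network $\Omega_*$ is low-pass, and a wide $\chi$ makes $\theta$ as small as we please. At every $f\in\Ce$, its feature distance is equivalent to $\Delta(f,\cdot)$. Up to a constant, it thus dominates the feature distance of every other low-pass network, of any depth.

The idea is as follows. The features reveal $|\widehat h|$, so the issue is to recognize when $\widehat h=m\widehat f$, with $|m|=1$, is close to a translate of $f$. Each first-layer atom adds a strong carrier to a frequency band whose phases have been scrambled. The modulus mixes the frequencies in the band, and the second layer reads off the defects $m(\xi+\eta)-m(\xi)m(\eta)$. A curved edge supplies, at every scale, a ball of frequencies $\eta$ on most of which $\widehat f$ is large enough for these defects to be visible.

Several ingredients are borrowed. The defects are phase differences of bispectra \cite{Bendory}, and deducing from them that $m$ is close to a character is a weighted multiscale version of the linearity test of Blum, Luby, and Rubinfeld \cite{BLR}. Strong carriers are familiar from holography, and random masks from phase retrieval \cite{CLS}. Expanding a squared modulus into orthogonal products and comparing moments is the method of \cite{CPT}.

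We now specialize to deformations. With $\mathbf n$ the unit normal of $\partial B$, let
\[
\mathcal N(f,\tau):=\min_{v\in\Rd}\int_{\partial B}|f_2|^2\,|(\tau-v)\cdot\mathbf n|\dd\mathrm{vol}^{d-1}.
\]
This quantity vanishes precisely if the normal component of $\tau$ agrees with that of one constant field wherever $f$ jumps.

\begin{corollary}\label{cor:def}
Let $f\in\Ce$, and let $\tau\in C^1(\Rd,\Rd)$ be bounded with bounded derivative. Then $\Delta(f,F_{\varepsilon\tau}f)^2/\varepsilon\to\mathcal N(f,\tau)$ as $\varepsilon\downarrow0$. Consequently,
\[
\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1/2}\,|||\Phi_{\Omega_*}(F_{\varepsilon\tau}f)-\Phi_{\Omega_*}(f)|||\ \ge\ c_f\,\mathcal N(f,\tau)^{1/2}.
\]
If $\mathcal N(f,\tau)=0$, then $|||\Phi_\Omega(F_{\varepsilon\tau}f)-\Phi_\Omega(f)|||=o(\varepsilon^{1/2})$ for every low-pass network $\Omega$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
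\end{proof}

No additional smoothness of $\tau$, $\partial B$, $f_1$, or $f_2$, and no widening of the output filter, can therefore improve the exponent in \eqref{eq:GWB}. Dilating a disk or rotating a non-circular ellipse already attains it.

Our last result shows that depth two is minimal in Theorem \ref{thm:main}, and that $\Ce$ cannot be replaced by $\cC$.

\begin{theorem}\label{thm:neg}
Suppose that either
\begin{itemize}
\item[(i)] $\Omega$ is any network of depth one and $f_0\in\cC$, or
\item[(ii)] $\Omega$ is a modulus network of finite depth and $f_0\in C_c^1(\Rd,\C)$.
\end{itemize}
Then there are $f,h_1,h_2,\ldots\in f_0+C^1_c(\Rd,\C)$ with $\Delta(f,h_k)>0$ and
\[
|||\Phi_\Omega(f)-\Phi_\Omega(h_k)|||\,/\,\Delta(f,h_k)\to0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:neg}.
\end{proof}

The edge, which lowers the deformation exponent from $1$ to $\frac12$ in \cite{GWB}, is thus also what makes \eqref{eq:main} possible.

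\begin{remark}
The constant $c_f$ depends on $f$ itself, and we claim no uniformity over cartoon functions of a given size. The network $\Omega_*$ has infinitely many atoms per layer, as do wavelet scattering networks, and is meant as an extremal example. Functions that jump only where the Gaussian curvature vanishes are not covered by Theorem \ref{thm:main}.
\end{remark}

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We construct the network and reduce \eqref{eq:main} to an inequality for sequences, stated in Proposition \ref{prop:seq} below.

\paragraph*{The network}
Let $w_{P,\xi}:=P^{-d}\one_{Q_P}e_\xi$, so that
\begin{equation}\label{eq:window}
(u*w_{P,\xi})(x)=e_\xi(x)\,P^{-d}\int_{x+Q_P}u\,\overline{e_\xi}.
\end{equation}
For $P\in\mathbb N$ and $\nu\in\mathbb Q^d$, let $\mathcal W_{P,\nu}:=\{w_{P,\nu+\xi}\}_{\xi\in\cL_P}$. Parseval's identity on $x+Q_P$, integrated over $x$, gives $\sum_{w\in\mathcal W_{P,\nu}}\|u*w\|_2^2=\|u\|_2^2$.

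Next, let $p=(P,L,N_0,\beta,\nu)\in\mathbb N^4\times\mathbb Q^d$ with $L\ge2$. Set $N_j:=N_0L^j$ and
\[
S_0:=\{\xi\in\cL_P: 0<|\xi|\le N_0\},\qquad S_j:=\{\xi\in\cL_P: N_{j-1}<|\xi|\le N_j\},\quad j\ge1.
\]
For $j\ge1$, let $\gamma$ range over all maps from $S_{j-1}\cup S_j$ to the ninth roots of unity. Let $M_j$ be the number of these maps and $\E$ the average over them. The family $\mathcal G_p$ consists of the atoms
\[
g_{j,\gamma}:=M_j^{-1/2}\Big(\beta L^{-j/2}w_{2P,\nu}+\sum_{\xi\in S_{j-1}\cup S_j}\gamma_\xi\,w_{2P,\nu+\xi}\Big).
\]
Cross terms vanish under $\E$, so $\sum_{j,\gamma}\|u*g_{j,\gamma}\|_2^2\le(\beta^2+2)\|u\|_2^2$.

Multiply each of the countably many families $\mathcal W_{P,\nu}$ and $\mathcal G_p$ by a positive weight, in such a way that their Bessel bounds sum to at most $\frac34$. The union serves as the set of atoms in both layers of $\Omega_*$. Since $|\widehat\chi|\le\frac12$, condition \eqref{eq:Bessel} holds.

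\paragraph*{The inequality for sequences}
Given $p$ and $a\in\ell^2(\cL_P)$, define the $P$-periodic functions
\[
X_j[a]:=\beta L^{-j/2}a_0+\sum_{\xi\in S_{j-1}\cup S_j}\gamma_\xi a_\xi e_\xi .
\]
With $c_\zeta(u):=P^{-d}\int_{Q_P}u\,\overline{e_\zeta}$, set
\[
\cE_j(a,b)^2:=\E\sum_{\zeta\in\cL_P}\Big(\big|c_\zeta(|X_j[a]|)\big|-\big|c_\zeta(|X_j[b]|)\big|\Big)^2,\qquad
\cE(a,b)^2:=\big\||a|-|b|\big\|_{\ell^2}^2+\sum_{j\ge1}\cE_j(a,b)^2 .
\]
Then $\cE$ is a pseudometric with $\cE(a,b)^2\le(\beta^2+3)\|a-b\|_{\ell^2}^2$. It does not change if $b$ is replaced by $\sigma e_tb:=(\sigma e_t(\xi)b_\xi)_\xi$, where $|\sigma|=1$ and $t\in\Rd$.

\begin{proposition}\label{prop:seq}
Let $f\in\Ce$ be supported in $Q_R$, $R\in\mathbb N$. There are a parameter $p$ with $P\ge16R$ and a constant $C$ such that the sequence $a_\xi:=P^{-d/2}\widehat f(\nu+\xi)$ satisfies
\[
\min_{|\sigma|=1,\ t\in Q_P}\|b-\sigma e_ta\|_{\ell^2}\le C\,\cE(a,b),\qquad\text{for all }b\in\ell^2(\cL_P).
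\]
\end{proposition}

We now deduce \eqref{eq:main}. Choose $R\in\mathbb N$ such that $f$ and $\chi$ are supported in $Q_R$, and let $\cD$ denote the left-hand side of \eqref{eq:main}. Constants may depend on $f$, but not on $h$.

\paragraph*{Step 1: Localizing $h$}
The function $\vartheta:=\one_{Q_{3R}}*\chi$ equals $\frac12$ on $Q_R$ and is supported in $Q_{4R}$. For $x\notin Q_{6R}$, we have $(|f*w_{3R,\xi}|*\chi)(x)=0$, whereas \eqref{eq:window} and $\chi\ge0$ give
\[
(|h*w_{3R,\xi}|*\chi)(x)\ge(3R)^{-d}\Big|\int h(y)\vartheta(x-y)\overline{e_\xi(y)}\dd y\Big|.
\]
Square and sum over $\xi\in\cL_{6R}$, which involves $2^d$ of the families $\mathcal W_{3R,\nu}$. By Parseval's identity, the resulting right-hand side is at least $c\int_{x+Q_R}|h|^2$. Integration over $x\notin Q_{6R}$ yields $\|h-\one_{Q_{8R}}h\|_2\le C\cD$. Both $\cD$ and $\Delta(f,h)$ are $1$-Lipschitz in $h$, so it suffices to treat $h$ supported in $Q_{8R}$.

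\paragraph*{Step 2: Reading off $\cE$}
Take $p$ and $a$ from Proposition \ref{prop:seq}, and set $b_\xi:=P^{-d/2}\widehat h(\nu+\xi)$. By \eqref{eq:window}, $|h*g_{j,\gamma}|=2^{-d}P^{-d/2}M_j^{-1/2}|X_j[b]|$ on $Q_{2P-8R}$. On $Q_{P-8R}$, we therefore have
\[
|h*w_{P,\nu+\xi}|=P^{-d/2}|b_\xi|,\qquad
\big||h*g_{j,\gamma}|*w_{P,\zeta}\big|=2^{-d}P^{-d/2}M_j^{-1/2}\big|c_\zeta(|X_j[b]|)\big|,
\]
for $\xi,\zeta\in\cL_P$. These functions are constant on $Q_{P-8R}$, so convolution with $\chi$ halves their values on $Q_R$. The same identities hold for $f$ and $a$. Restricting the corresponding features to $Q_R$, we obtain $\cE(a,b)\le C\cD$.

\paragraph*{Step 3: Aligning}
For $t\in Q_P$, the function $h-\sigma T_tf$ is supported in a cube of side $P/2+8R\le P$. Proposition \ref{prop:seq} and Parseval's identity thus provide $|\sigma|=1$ and $t\in Q_P$ with $\|h-\sigma T_tf\|_2\le C\cD$. Since $\|(f-h)*\chi\|_2\le\cD$, the function $u:=f*\chi$ satisfies $\|u-\sigma T_tu\|_2\le C\cD$.

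The transform $\widehat u$ is a product of two non-zero real-analytic functions, so $|\widehat u|\ge c$ on some ball $V$. The smooth map $(\sigma,t)\mapsto1-\sigma e_{-t}\in L^2(V)$ vanishes only at $(1,0)$ and has an injective differential there. By compactness, $|\sigma-1|+|t|\le C\|u-\sigma T_tu\|_2\le C\cD$. Hence $|t|+\|T_tf-h\|_2\le C\cD$, which is \eqref{eq:main}. \qed

\section{Proof of Proposition \ref{prop:seq}}\label{app:seq}

The proof rests on three lemmas. We state them and combine them before giving their proofs. The first is the only place in the proof of Theorem \ref{thm:main} where the edge is used.

\begin{lemma}\label{lem:edge}
For every $f\in\Ce$, there is a ball $\Gamma\subseteq\{\frac12<|\xi|<1\}$ with the following property. For every $\delta>0$, there are $\kappa,N_*>0$ such that, for all $N,P\ge N_*$, at most $\delta(NP)^d$ points $\xi\in N\Gamma\cap\cL_P$ satisfy $|\widehat f(\xi)|<\kappa N^{-(d+1)/2}$.
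\end{lemma}

We fix the parameters in the following order. Choose $\nu\in\mathbb Q^d$ with $\widehat f(\nu)\ne0$, and take $\Gamma$ from Lemma \ref{lem:edge}, applied to $\overline{e_\nu}f\in\Ce$. Choose $L$ large in terms of $\Gamma$, as required in the proof of Lemma \ref{lem:test}. Take $\kappa$ and $N_*$ for $\delta=L^{-2}/2$, and fix integers $P,N_0\ge\max\{N_*,L,16R\}$. The parameter $\beta$ is chosen last. By \eqref{eq:tail},
\begin{equation}\label{eq:band}
\sum_{i\ge j-1}\ \sum_{\xi\in S_i}|a_\xi|^2\le C/N_j,\qquad j\ge1.
\end{equation}

Let $n_j:=(N_jP)^d$. We call $G_j\subseteq N_j\Gamma\cap\cL_P$, $j\ge1$, \emph{reference sets} if
\begin{equation}\label{eq:ref}
\#\big((N_j\Gamma\cap\cL_P)\setminus G_j\big)\le L^{-2}n_j,\qquad |a_\eta|^2\ge\frac{\kappa^2}{N_jn_j}\quad\text{for }\eta\in G_j .
\end{equation}
Note that $G_j\subseteq S_j$. A \emph{phase} is a function $m:\cL_P\to\C$ with $|m|=1$ and $m(0)=1$. Its defects are measured, for $j\ge1$ and $\xi\in S_{j-1}$, by
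\[
\epsilon_j(\xi)^2:=\frac1{n_j}\sum_{\eta:\ \eta,\,\eta+\xi\in G_j}|m(\eta+\xi)-m(\eta)m(\xi)|^2,\qquad
\cT_j^2:=\sum_{\xi\in S_{j-1}}|a_\xi|^2\epsilon_j(\xi)^2,\qquad \cT^2:=\sum_{j\ge1}\cT_j^2 .
\]

\begin{lemma}\label{lem:test}
There is a constant $C$ such that $\min_t\|ma-e_ta\|_{\ell^2}\le C\cT$ for all phases $m$ and all reference sets.
\end{lemma}

\begin{lemma}\label{lem:net}
There is a constant $C$ such that, for every $\beta\in\mathbb N$ and every phase $m$, there are reference sets with
\[
\cT\le C\beta\,\cE(a,ma)+C\beta^{-1}\|ma-a\|_{\ell^2}.
\]
\end{lemma}

Consider first $b=ma$ with $|m|=1$. By the invariance of $\cE$, we may assume that $m(0)=1$ and that the minimum in Lemma \ref{lem:test} is attained at $t=0$. The two lemmas give
\[
\|ma-a\|_{\ell^2}\le C\beta\,\cE(a,ma)+C\beta^{-1}\|ma-a\|_{\ell^2},
\]
with $C$ independent of $\beta$ and $m$. Fixing $\beta\ge2C$ proves the proposition for such $b$. For general $b$, choose $|m|=1$ with $|b-ma|=\big||b|-|a|\big|$. Then $\|b-ma\|_{\ell^2}\le\cE(a,b)$, and hence $\cE(a,ma)\le C\cE(a,b)$. This reduces the general case to the previous one and proves Proposition \ref{prop:seq}.

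\begin{proof}[Proof of Lemma \ref{lem:edge}]
We first treat a localized version of $f$ by stationary phase, and then remove the localization by compactness.

\emph{Step 1.} We find $\psi\in C_c^\infty(\Rd)$, a ball $\Gamma^*\subseteq\{\frac12<|\xi|<1\}$, and $c_*>0$ such that
\begin{equation}\label{eq:loc}
\mathrm{vol}^d\big\{\xi\in N\Gamma^*:|\widehat{\psi f}(\xi)|<c_*N^{-(d+1)/2}\big\}=o(N^d).
\end{equation}
This claim is invariant under rigid motions. We may thus assume that the curved edge point is $0$ and that $B$ is locally $\{(y,x_d):x_d\ge\phi(y)\}$, where $\phi\in C^2$, $\nabla\phi(0)=0$, and $D^2\phi(0)$ is invertible. On a small ball $V\subseteq\R^{d-1}$ about $0$, we have $|\nabla\phi(y)-\nabla\phi(y')|\ge c|y-y'|$. Choose $\psi$ with $\psi(0)=1$ and with support so small that $J(y):=(\psi f_2)(y,\phi(y))$ is compactly supported in $V$.

The distribution $\partial_d(\psi f)$ is the sum of a function $u\in L^2$ and the measure $J(y)\dd y$ on the graph of $\phi$. For $\xi=\mu(-s,1)$, with $\mu>0$ and $s\in\R^{d-1}$, this gives
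\begin{equation}\label{eq:osc}
2\pi i\,\mu^{(d+1)/2}\widehat{\psi f}(\xi)=\mu^{(d-1)/2}\widehat u(\xi)+I_\mu(s),\qquad
I_\mu(s):=\mu^{(d-1)/2}\int J(y)e^{-2\pi i\mu(\phi(y)-s\cdot y)}\dd y .
\end{equation}
We claim that, as $\mu\to\infty$,
\begin{equation}\label{eq:sp}
|I_\mu(s)|\to|J(y_s)|\,|\det D^2\phi(y_s)|^{-1/2}\quad\text{in measure on }\nabla\phi(V),\qquad\text{where }\nabla\phi(y_s)=s .
\end{equation}

Since $\phi$ is only $C^2$, we smooth it first. The map $Je^{-2\pi i\mu\phi}\mapsto I_\mu$ is an $L^2$-isometry, and the limit in \eqref{eq:sp} depends continuously on $J$ in $L^2$. We may therefore assume that $J\in C_c^\infty(V)$, and replace $\phi$ in $I_\mu$ by any $\phi_\mu$ with $\phi_\mu-\phi=o(1/\mu)$ uniformly. Let $\phi_\mu$ be the mollification of $\phi$ at scale $\mu^{-1/2}$ by a real $C_c^\infty$-kernel that reproduces quadratic polynomials. By Taylor's theorem, uniformly on $V$,
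\[
D^k(\phi_\mu-\phi)=o(\mu^{k/2-1})\quad(k\le2),\qquad D^k\phi_\mu=o(\mu^{k/2-1})\quad(k\ge3).
\]
After the substitution $y=y_s+\mu^{-1/2}x$, the integral $I_\mu(s)$ is a unimodular multiple of $\int J(y_s+\mu^{-1/2}x)e^{-2\pi i\Theta_\mu(x)}\dd x$, where $\Theta_\mu\to\frac12x^TD^2\phi(y_s)x$ in $C^\infty_{\mathrm{loc}}$. On the support of the integrand, $|\nabla\Theta_\mu(x)|\ge c|x|-1$, and each derivative of $\Theta_\mu$ of order at least two is bounded uniformly for large $\mu$. Integrate by parts $d$ times with the operator
\[
(1+|\nabla\Theta_\mu|^2)^{-1}\big(1+\tfrac i{2\pi}\nabla\Theta_\mu\cdot\nabla\big),
\]
which fixes the exponential. The integrand becomes $O((1+|x|)^{-d})$ on $\R^{d-1}$. By dominated convergence, the integral tends to $J(y_s)$ times the Fresnel integral of the limiting phase. This proves \eqref{eq:sp}.

The limit in \eqref{eq:sp} is bounded away from zero near $s=0$. Let $\Gamma^*$ be a small ball about $(0,\dots,0,\frac34)$. By Chebyshev's inequality, the term involving $\widehat u$ in \eqref{eq:osc} exceeds a given positive constant only on a subset of $N\Gamma^*$ of measure $O(N^{d-1})$. This yields \eqref{eq:loc}.

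\emph{Step 2.} Let $f$ be supported in $Q_R$. Set
\[
F_\xi(\eta):=N^{(d+1)/2}\widehat f(\xi+\eta),\qquad \|F\|_*^2:=\int|F(\eta)|^2(1+|\eta|)^{-2d-2}\dd\eta .
\]
Splitting according to whether $|\xi+\eta|\ge N/4$ and using \eqref{eq:tail}, we see that the mean of $\|F_\xi\|_*^2$ over $\xi\in N\Gamma^*$ is bounded in $N$. Let $\mathcal K$ be the set of Fourier transforms $F$ of distributions supported in $Q_R$ such that
\[
\|F\|_*\le M,\qquad\Big|\int F(\eta)\widehat\psi(-\eta)\dd\eta\Big|\ge c_* .
\]
Given $\delta'>0$, Markov's inequality and \eqref{eq:loc} provide $M$ such that, for large $N$, we have $F_\xi\in\mathcal K$ for all $\xi\in N\Gamma^*$ outside a set of measure $\delta'N^d$.

The set $\mathcal K$ is weakly compact in the Hilbert space with norm $\|\cdot\|_*$. Its elements are reproduced by convolution with one fixed Schwartz function, so $\mathcal K$ is also compact in $C^1_{\mathrm{loc}}$. They are real-analytic and non-zero, so their zero sets have measure zero. By compactness, there is $\kappa>0$ with $\mathrm{vol}^d\{\eta\in Q_2:|F(\eta)|\le2\kappa\}\le\delta'$ for all $F\in\mathcal K$. Moreover, for all large $P$, if $F\in\mathcal K$, $\eta\in Q_1$, and $|F(\eta)|<\kappa$, then $|F|\le2\kappa$ on $\eta+Q_{1/P}$.

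Call a point of $\cL_P$ bad if $|\widehat f|<\kappa N^{-(d+1)/2}$ there. The cube $\xi+Q_1$ contains at most $\delta'P^d$ bad points if $F_\xi\in\mathcal K$, and at most $(2P)^d$ in any case. Let $\Gamma$ be concentric with $\Gamma^*$ and of half its radius. Integrating these counts over $\xi\in N\Gamma^*\supseteq N\Gamma+Q_1$ shows that $N\Gamma$ contains at most $C\delta'(NP)^d$ bad points, with $C$ depending only on $d$. Take $\delta'=\delta/C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We find the translation at one fine scale and then descend through the coarser scales. The constants $c_0,C_0,C_1$ below depend only on $\Gamma$ and $d$.

Fix a non-zero $C^1$-function $0\le\omega_0\le1$ with compact support in the interior of $\Gamma$. At scale $j$, write
\[
\omega:=\omega_0(\cdot/N_j),\qquad \Av:=n_j^{-1}\sum_{\eta\in\cL_P},\qquad H:=(N_j\Gamma\cap\cL_P)\setminus G_j .
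\]
Then $\Av\one_{N_j\Gamma}\le3^d$ and $\Av\one_H\le L^{-2}$. If $L$ is large in terms of $\Gamma$, then $\Av\omega\ge\Av\omega^2\ge\frac12\int\omega_0^2$. Moreover, for $\xi\in S_{j-1}$, the functions $\omega(\cdot\pm\xi)$ are supported in $N_j\Gamma$ and differ from $\omega$ by at most $\|\nabla\omega_0\|_\infty/L$. Set
\[
u:=m-1,\qquad r_j^2:=\Av\big(\one_{G_j}|u|^2\big).
\]
By \eqref{eq:ref},
\begin{equation}\label{eq:mean}
n_j^{-1}\sum_{\xi\in G_j}\epsilon_{j+1}(\xi)^2\le\kappa^{-2}N_j\cT_{j+1}^2,\qquad j\ge1 .
\end{equation}

\emph{Finding a translation.} Let $J\ge1$ and work at scale $J+1$. The function $F:=\omega m$ satisfies, for $\xi\in S_J$,
\[
|F(\eta+\xi)-m(\xi)F(\eta)|\le|\omega(\eta+\xi)-\omega(\eta)|+\omega(\eta)\,|m(\eta+\xi)-m(\eta)m(\xi)|.
\]
Let $\varpi$ be the probability measure on $Q_P$ with density proportional to $|\sum_\eta F(\eta)e^{-2\pi it\cdot\eta}|^2$. Parseval's identity and $\Av\one_H\le L^{-2}$ give
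\[
\int|e_t(\xi)-m(\xi)|^2\dd\varpi(t)=\frac{\Av|F(\cdot+\xi)-m(\xi)F|^2}{\Av|F|^2}\le C_0\big(\epsilon_{J+1}(\xi)^2+L^{-2}\big).
\]
Sum over $\xi\in G_J$ and use \eqref{eq:mean}. We obtain a point $t$ such that, after $m$ is replaced by $m\overline{e_t}$,
\begin{equation}\label{eq:top}
r_J\le C_1\big(\kappa^{-1}N_J^{1/2}\cT+L^{-1}\big).
\end{equation}
This replacement changes none of the $\epsilon_j$.

\emph{Descending one scale.} Let $j\ge1$ and $\xi\in S_{j-1}$. Multiply the identity
\[
u(\xi)m(\eta)=\big[u(\eta+\xi)-u(\eta)\big]-\big[m(\eta+\xi)-m(\eta)m(\xi)\big]
\]
by $\omega(\eta)\one_{G_j}(\eta)\one_{G_j}(\eta+\xi)$ and apply $\Av$. On the left, $u(\xi)$ is multiplied by a number of modulus at least $\Av\omega-2L^{-2}-3^{d/2}r_j$. The second bracket contributes at most $3^{d/2}\epsilon_j(\xi)$. The first contributes $\Av(\one_{G_j}uk)$, where
\[
k(\eta):=(\omega\one_{G_j})(\eta-\xi)-\omega(\eta)\one_{G_j}(\eta+\xi),\qquad
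|k(\eta)|\le\frac{\|\nabla\omega_0\|_\infty}L+\one_H(\eta-\xi)+\one_H(\eta+\xi).
\]
By the Cauchy--Schwarz inequality, there is hence $c_0>0$ such that, for large $L$,
\begin{equation}\label{eq:down}
r_j\le c_0\quad\Longrightarrow\quad|u(\xi)|\le C_0\big(\epsilon_j(\xi)+r_j/L\big)\quad\text{for all }\xi\in S_{j-1}.
\end{equation}
If $r_j\le c_0$ and $j\ge2$, then summing over $G_{j-1}$ and using \eqref{eq:mean} gives
\begin{equation}\label{eq:rec}
r_{j-1}\le C_1\big(\kappa^{-1}N_{j-1}^{1/2}\cT_j+r_j/L\big).
\end{equation}
Our final requirements on $L$ are $C_1L^{-1/2}\le\frac12$ and $C_1/L\le c_0/2$.

\emph{Summing over scales.} Let $T>\cT$ and $c_1:=c_0\kappa/(2C_1)$. It suffices to prove the lemma with $T$ in place of $\cT$. If $N_1^{1/2}T>c_1$, the trivial bound $2\|a\|_{\ell^2}$ does so. Otherwise, let $J\ge1$ be maximal with $N_J^{1/2}T\le c_1$, so that $N_J^{-1}\le CT^2$. Normalize $m$ as in \eqref{eq:top}. Then $r_J\le c_0$, and \eqref{eq:rec} gives $r_j\le c_0$ for $1\le j\le J$ by downward induction.

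The numbers $s_j:=N_j^{-1/2}r_j$ satisfy $s_J\le CT$ and $s_{j-1}\le C\cT_j+\frac12s_j$. Hence $\sum_{j=1}^Js_j^2\le CT^2$. By \eqref{eq:down} and \eqref{eq:band},
\[
\|ma-a\|_{\ell^2}^2\le C\sum_{j=1}^J\big(\cT_j^2+s_j^2\big)+4\sum_{|\xi|>N_{J-1}}|a_\xi|^2\le CT^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
All constants in this proof are independent of $\beta$, $m$, and $j$. We write $\|Y\|:=(\E|Y|^2)^{1/2}$. Fix $j\ge1$ and let $\alpha:=\beta L^{-j/2}a_0\ne0$. Set $z_\xi:=a_\xi/\alpha$ on $S_{j-1}\cup S_j$ and $z_\xi:=0$ elsewhere. Then
\[
X_j[a]=\alpha(1+Z),\qquad Z:=\sum_\xi\gamma_\xi z_\xi e_\xi,
\]
and $\sum|z_\xi|^2\le C\beta^{-2}$ by \eqref{eq:band}. A prime indicates that $a$ is replaced by $ma$, which leaves $\alpha$ unchanged. Let $\delta_j^2:=\sum_{\xi\in S_{j-1}\cup S_j}|a_\xi|^2|m(\xi)-1|^2$.

\emph{Expanding the modulus.} Write
\[
|1+z|=1+\Pi(z)+\varrho(z),\qquad \Pi(z):=\tfrac12(z+\bar z)-\tfrac18(z-\bar z)^2 .
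\]
Here $1+\Pi$ is the second-order Taylor polynomial of the Lipschitz function $|1+z|$. It follows that $|\varrho(z)-\varrho(z')|\le C(|z|+|z'|)^2|z-z'|$ for all $z,z'\in\C$. For $\zeta\ne0$, let
\[
A_\zeta:=c_\zeta(\Pi(Z)),\qquad W_\zeta:=c_\zeta(\varrho(Z)),\qquad Y_\zeta:=A_\zeta+W_\zeta=c_\zeta(|1+Z|).
\]
By Khintchine's inequality, $\E|\sum\gamma_\xi v_\xi|^8\le C(\sum|v_\xi|^2)^4$ for all coefficients $v_\xi$. Together with H\"older's inequality and Parseval's identity, this gives
\begin{align}
\sum_\zeta\big(\|A_\zeta\|^2+\|A'_\zeta\|^2\big)&\le C\beta^{-2},&
\sum_\zeta\big(\|W_\zeta\|^2+\|W'_\zeta\|^2\big)&\le C\beta^{-6},\label{eq:size}\\
\sum_\zeta\|A_\zeta-A'_\zeta\|^2&\le C|\alpha|^{-2}\delta_j^2,&
\sum_\zeta\|W_\zeta-W'_\zeta\|^2&\le C\beta^{-4}|\alpha|^{-2}\delta_j^2.\label{eq:diff}
\end{align}
Let $G_j$ consist of those $\zeta\in N_j\Gamma\cap\cL_P$ for which
\[
|a_\zeta|^2\ge\frac{\kappa^2}{N_jn_j},\qquad
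\|A_\zeta\|,\|A'_\zeta\|\le C_2\beta^{-1}n_j^{-1/2},\qquad
\|W_\zeta\|,\|W'_\zeta\|\le C_2\beta^{-3}n_j^{-1/2}.
\]
The first condition excludes at most $L^{-2}n_j/2$ points by Lemma \ref{lem:edge}. For a large constant $C_2$, so do the others taken together, by \eqref{eq:size}. The $G_j$ are thus reference sets. We estimate $\Sigma_\zeta:=|A_\zeta|^2-|A'_\zeta|^2$ from both sides.

\emph{Upper bound.} The function $\Sigma_\zeta$ is a sum of terms that each depend on at most four of the independent variables $\gamma_\xi$, which are uniform on a nine-point set. By hypercontractivity, every such function satisfies $\|\Sigma_\zeta\|\le C\,\E|\Sigma_\zeta|$ with an absolute constant \cite[Sec.~10.3]{OD}. Dropping the index $\zeta$ and using $|Y|^2-|A|^2=\mathrm{Re}\big(W\overline{(Y+A)}\big)$, we get
\[
|\Sigma|\le\big||Y|-|Y'|\big|\,(|Y|+|Y'|)+|W-W'|\,|Y+A|+|W'|\,|Y+A-Y'-A'| .
\]
For $\zeta\in G_j$, the Cauchy--Schwarz inequality now yields
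\[
\|\Sigma_\zeta\|\le C\beta^{-1}n_j^{-1/2}\Big(\big\||Y_\zeta|-|Y'_\zeta|\big\|+\|W_\zeta-W'_\zeta\|+\beta^{-2}\|A_\zeta-A'_\zeta\|\Big).
\]
By \eqref{eq:diff},
\begin{equation}\label{eq:up}
\sum_{\zeta\in G_j}\|\Sigma_\zeta\|^2\le\frac{C}{\beta^2n_j|\alpha|^2}\big(\cE_j(a,ma)^2+\beta^{-4}\delta_j^2\big).
\end{equation}

\emph{Lower bound.} With $y_\xi:=\gamma_\xi z_\xi$, we have
\[
A_\zeta=\tfrac12\big(y_\zeta+\overline{y_{-\zeta}}\big)-\tfrac18\sum_{\xi+\eta=\zeta}\big(y_\xi-\overline{y_{-\xi}}\big)\big(y_\eta-\overline{y_{-\eta}}\big).
\]
Distinct monomials $\prod\gamma_\xi^{k_\xi}$ with $|k_\xi|\le4$ are orthonormal. Let $\xi\in S_{j-1}$ and $\eta,\zeta\in G_j$ with $\xi+\eta=\zeta$. Since $0<|\xi|\le N_j/2<|\eta|,|\zeta|$, the six points $\pm\xi,\pm\eta,\pm\zeta$ are distinct.

By parity, the monomial $\gamma_\xi\gamma_\eta\overline{\gamma_\zeta}$ can arise in $A_\zeta\overline{A_\zeta}$ only as the product of a linear and a quadratic term. The linear term has index $\pm\zeta$, so it must be the term $\frac12\overline{y_\zeta}$ of $\overline{A_\zeta}$. The quadratic term is then $-\frac14y_\xi y_\eta$. The coefficient of this monomial in $\Sigma_\zeta$ therefore has modulus
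\[
\tfrac18\,|z_\xi z_\eta z_\zeta|\,|m(\zeta)-m(\xi)m(\eta)| .
\]
For fixed $\zeta$, different $\xi$ give different monomials. Moreover, $|z_\eta|^2,|z_\zeta|^2\ge c\beta^{-2}n_j^{-1}$. Bessel's inequality gives
\begin{equation}\label{eq:low}
\sum_{\zeta\in G_j}\|\Sigma_\zeta\|^2\ge\frac{c}{\beta^4n_j|\alpha|^2}\,\cT_j^2 .
\end{equation}
Comparing \eqref{eq:up} and \eqref{eq:low}, we find $\cT_j^2\le C\beta^2\cE_j(a,ma)^2+C\beta^{-2}\delta_j^2$. It remains to sum over $j$ and use $\sum_j\delta_j^2\le2\|ma-a\|_{\ell^2}^2$.
\end{proof}

\section{Proof of Corollary \ref{cor:def}}\label{app:cor}

For $v$ in a bounded set, the function $F_{\varepsilon\tau}f-T_{\varepsilon v}f$ is supported in a fixed compact set and equals
\[
f_2(x)\big(\one_B(x-\varepsilon\tau(x))-\one_B(x-\varepsilon v)\big)+O(\varepsilon).
\]
The first term vanishes unless $x=y+\varepsilon s\,\mathbf n(y)$ with $y\in\partial B$ and $s=O(1)$. These coordinates have Jacobian $\varepsilon(1+o(1))$. The signed distances of $x-\varepsilon\tau(x)$ and $x-\varepsilon v$ from $\partial B$ are $\varepsilon(s-\tau(y)\cdot\mathbf n(y)+o(1))$ and $\varepsilon(s-v\cdot\mathbf n(y)+o(1))$, respectively. Hence, locally uniformly in $v$,
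\begin{equation}\label{eq:limit}
\varepsilon^{-1}\|F_{\varepsilon\tau}f-T_{\varepsilon v}f\|_2^2\to\int_{\partial B}|f_2|^2\,|(\tau-v)\cdot\mathbf n|\dd\mathrm{vol}^{d-1}.
\end{equation}
Near the curved edge point, the normals fill an open subset of the sphere, so $\int_{\partial B}|f_2|^2|v\cdot\mathbf n|\ge c|v|$. The minimum defining $\mathcal N(f,\tau)$ is therefore attained. Moreover, \eqref{eq:limit} with $\tau=0$ gives $\|T_tf-f\|_2^2\ge c|t|$ for small $t$.

By comparison with $t=0$, a minimizer $t$ in \eqref{eq:Delta} for $h=F_{\varepsilon\tau}f$ satisfies $|t|+\|T_tf-f\|_2\le C\varepsilon^{1/2}$. Hence $|t|\le C\varepsilon$, and \eqref{eq:limit} yields $\Delta(f,F_{\varepsilon\tau}f)^2/\varepsilon\to\mathcal N(f,\tau)$. The other assertions follow from Theorem \ref{thm:main} and Proposition \ref{prop:upper}. \qed

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}

Fix $\varphi\in C_c^\infty(\Rd)$ with $\|\varphi\|_2=1$, and set $v_\xi:=|\xi|^{-1}e_\xi\varphi$. These functions are bounded in $C^1$ for $|\xi|\ge1$. Lemmas \ref{lem:one} and \ref{lem:smooth} below show that, in both cases of the theorem,
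\begin{equation}\label{eq:flip}
\liminf_{|\xi|\to\infty}\ |\xi|\cdot|||\Phi_\Omega(f+bv_\xi)-\Phi_\Omega(f-bv_\xi)|||=0
\end{equation}
for all $f\in f_0+C_c^1(\Rd,\C)$ and $b>0$. We conclude by a gliding hump argument, as in \cite{AAFG}.

Using \eqref{eq:flip}, choose $u_k=2^{-k}v_{\xi_k}$ successively, with $|\xi_1|\ge1$ and $|\xi_{k+1}|\ge k|\xi_k|$, such that the features of the two functions $f_0+\sum_{i<k}u_i\pm u_k$ are at distance at most $\|u_k\|_2/k$. Set $f:=f_0+\sum_iu_i$, where the series converges in $C^1$, and $h_k:=f-2u_k$. Since $\sum_{i>k}\|u_i\|_2\le\|u_k\|_2/k$, contractivity gives
\[
|||\Phi_\Omega(f)-\Phi_\Omega(h_k)|||\le3\|u_k\|_2/k .
\]
On the other hand, for every $t$,
\[
2\|u_k\|_2=|\langle f-h_k,e_{\xi_k}\varphi\rangle|\le\|\varphi\|_\infty\|f-T_tf\|_1+\|T_tf-h_k\|_2 .
\]
By \eqref{eq:BV}, $\Delta(f,h_k)\ge c\|u_k\|_2$, and the theorem follows.

\begin{lemma}\label{lem:one}
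Relation \eqref{eq:flip} holds for every network of depth one and every $f\in\cC$.
\end{lemma}
\begin{proof}
We average over $\Xi:=\{\xi\in\mathbb Z^d:N\le|\xi|\le2N\}$ and let $N\to\infty$. The output of layer zero contributes $o(1/N)$ by the Riemann--Lebesgue lemma. Write $u_\lambda:=f*g_\lambda$ and $bv_\xi*g_\lambda=e_\xi V_{\lambda,\xi}$. By \eqref{eq:Bessel},
\[
\sum_\lambda\big(\|V_{\lambda,\xi}\|_2^2+\|\nabla V_{\lambda,\xi}\|_2^2\big)\le CN^{-2}.
\]
We have to estimate $D_{\lambda,\xi}*\chi_1$, where $D_{\lambda,\xi}:=\rho_1(u_\lambda+e_\xi V_{\lambda,\xi})-\rho_1(u_\lambda-e_\xi V_{\lambda,\xi})$.

Fix $0<\delta<\frac14$. We make three reductions, each at a cost of at most $C\delta/N$ in $\ell^2(L^2)$, with $C$ independent of $\delta$. First, choose a smooth probability density $\vartheta$, supported in $\{|x|\le\delta\}$, with $\|\chi_1-\chi_1*\vartheta\|_1\le\delta$. Since $|\widehat{\chi_1}|\le1$, it suffices to estimate
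\[
(D_{\lambda,\xi}*\vartheta)(x)=\int D_{\lambda,\xi}(y)\vartheta(x-y)\dd y .
\]
Second, replace $V_{\lambda,\xi}(y)$ by $V_{\lambda,\xi}(x)$ in this integral. Third, note that $s\mapsto\rho_1(u+ve^{is})-\rho_1(u-ve^{is})$ has mean zero and is $2|v|$-Lipschitz. We replace it by its Fej\'er mean $\sum_{0<|k|\le M}\alpha_k(u,v)e^{iks}$, which differs from it by at most $\delta|v|$ for some $M=M(\delta)$. The coefficients $\alpha_k$ are $2$-Lipschitz in each variable, with $\alpha_k(u,0)=0$ and $\alpha_k(u,ve^{is})=e^{iks}\alpha_k(u,v)$.

From now on, $k$ is fixed and constants may depend on $\delta$. As $\widehat\vartheta(k\xi)\to0$, we may subtract $\alpha_k(0,v)$ at a cost of $o(1/N)$. Set
\[
H_{\lambda,\xi}(x,v):=\int\big(\alpha_k(u_\lambda(y),v)-\alpha_k(0,v)\big)\vartheta(x-y)\,e_{k\xi}(y)\dd y .
\]
Since $\delta$ is arbitrary, it remains to prove that
\begin{equation}\label{eq:goal}
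\frac1{\#\Xi}\sum_{\xi\in\Xi}\sum_\lambda\int|H_{\lambda,\xi}(x,V_{\lambda,\xi}(x))|^2\dd x=o(N^{-2}).
\end{equation}

The frequencies $k\xi$ are distinct integer points of modulus at least $N$. Parseval's identity on $x+Q_1$, with the averaging used for \eqref{eq:tail}, gives $\sum_{\xi\in\Xi}|H_{\lambda,\xi}(x,v)|^2\le\omega_\lambda(x)^2$ for every fixed $v$, where
\[
\omega_\lambda(x)^2:=CN^d\int_{|t|\le1/N}\int_{x+Q_1}\big(|T_tu_\lambda-u_\lambda|^2+N^{-2}|u_\lambda|^2\big)\dd y\dd t .
\]
By \eqref{eq:Bessel} and \eqref{eq:BV}, $\sum_\lambda\int\omega_\lambda^2\le C/N$.

In \eqref{eq:goal}, the argument $v$ depends on $\xi$, so we discretize it. The modulus $|H_{\lambda,\xi}(x,v)|$ is a $4$-Lipschitz function of $|v|$, bounded by $\omega:=\omega_\lambda(x)$. Let $\mathcal S$ be the set of multiples of $N^{-2/3}\omega$ in $[0,N^{1/6}\omega]$, which has at most $2N^{5/6}$ elements. Distinguishing whether or not $|v|>N^{1/6}\omega$, we find
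\[
|H_{\lambda,\xi}(x,v)|\le N^{-1/6}|v|+4N^{-2/3}\omega+\Big(\sum_{s\in\mathcal S}|H_{\lambda,\xi}(x,s)|^2\Big)^{1/2}.
\]
The left-hand side of \eqref{eq:goal} is thus at most $C(N^{-7/3}+N^{5/6-d-1})$, which is $o(N^{-2})$ because $d\ge2$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Relation \eqref{eq:flip} holds for every modulus network of finite depth and every $f\in H^1(\Rd)$.
\end{lemma}
\begin{proof}
Fix a layer $n$, and let $Uu:=(U[q]u)_q\in\ell^2(L^2)$, where $q$ runs through the paths of length $n$. We claim that, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:strict}
u_\varepsilon\to f\quad\text{and}\quad\frac{u'_\varepsilon-u_\varepsilon}\varepsilon\to-\partial_1f\quad\text{in }L^2\qquad\Longrightarrow\qquad\frac{Uu'_\varepsilon-Uu_\varepsilon}\varepsilon\to-\partial_1Uf .
\end{equation}
It suffices to check that the hypothesis, for $\ell^2$-valued functions, is preserved by each operation in the network. For the convolutions this is clear. For the modulus, we may assume that $u'_\varepsilon=u_\varepsilon-\varepsilon\partial_1f$. In each component, $(|u'_\varepsilon|-|u_\varepsilon|)/\varepsilon$ is then dominated by $|\partial_1f|$, which vanishes a.e.\ on $\{f=0\}$. On $\{f\ne0\}$, the quotient converges a.e.\ to $-\mathrm{Re}(\bar f\partial_1f)/|f|=-\partial_1|f|$ along every subsequence for which $u_\varepsilon\to f$ a.e. Dominated convergence proves \eqref{eq:strict}.

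Now let $\xi=(\frac1{2\varepsilon},0,\dots,0)$, $t=(\varepsilon,0,\dots,0)$, and $v:=bv_\xi$. Then $\|v\|_2=2b\varepsilon$ and $\|T_tv+v\|_2=O(\varepsilon^2)$. Apply \eqref{eq:strict} to the pairs $(f+v,T_t(f-v))$ and $(f,T_tf)$, and subtract. Since $U$ commutes with $T_t$, this gives
\[
U(f+v)-U(f-v)=(T_t-\mathrm{Id})\big(U(f-v)-Uf\big)+o(\varepsilon).
\]
After convolution with $\chi_n$, the right-hand side has norm at most $\|T_t\chi_n-\chi_n\|_1\|v\|_2+o(\varepsilon)=o(\varepsilon)$. Summing over the finitely many layers yields \eqref{eq:flip}.
\end{proof}

\end{document}
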